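# When is Gramian-based excitation monitoring globally valid? A rigidity theorem for analytic parameter channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving horizon estimator can decide whether a data window is exciting by comparing a sensitivity Gramian, evaluated along the estimate, with a threshold $\alpha$. This test is correct if the true trajectory is close to the estimate. We ask for which models it is correct at any distance. We consider discrete-time systems on compact sets, with additive disturbances and an interior equilibrium, whose parameters act through an analytic function that is visible in the output. Under identifiability, regularity, and richness conditions on this function (the last requires at least three parameters), there are exactly two possibilities. Either the function is an implicit linear regression after a change of parameters, and the test is globally valid for every $\alpha$. Or, for every sufficiently long fixed window, the worst-case radius of validity has exact order $\sqrt\alpha$ as $\alpha\to0$. For scalar functions, richness follows from a spanning and a rank condition, and the required rank cannot be lowered. Both cases are illustrated on Chua's circuit.

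## 1 Introduction

A joint state and parameter estimator has to cope with uninformative data, which can make the parameter estimate drift [3]. In the moving horizon estimation (MHE) scheme of Schiller and Müller [1], the parameter prior is renewed only if the estimated and the true trajectory form an *excited pair*. The resulting error bound holds for all initial errors. Since the true trajectory is unknown, an implementation checks instead whether a Gramian along the estimated trajectory satisfies $\mathcal O_T\succeq\alpha I$.

This test is justified in [1, Sec. 4] by a perturbation argument, which requires the two trajectories to lie within a distance proportional to $\alpha$. Related local conditions appear in [4,5]. A global version is available for a class of systems that are affine in the parameter, see [2] and [1, Rem. 17]. We ask whether some linear structure is *necessary* for global validity, and how far the test reaches without it.

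The identifiability literature treats neighboring questions. A nonsingular information matrix gives local identifiability, and global conclusions follow under additional sufficient conditions, see, e.g., [6,7]. For analytic models with $o$ parameters, $2o+1$ generic experiments distinguish all distinguishable parameters [8]. A monitor, however, must be correct on every window that it accepts. Ljung and Glad [9] showed that globally identifiable differential-algebraic models can be rewritten as linear regressions by combining several derivatives of the data. The regression obtained below uses a single sample, which identifiability alone does not provide.

Our argument has classical geometric relatives. These are Cartan's axiom of planes [10], the projective geometry of paths [11,12], the linearization of webs [13], and Enriques' theorem on the linearity of algebraic systems of curves of index one [14]. We use Weyl's projective curvature tensor and the standard realization of a projectively flat connection in a vector space, cf. [15]. What has to be shown here is that validity of the test produces such a connection, even though the model may supply only a thin family of hypersurfaces, and that the local structure extends to the whole parameter set. We are not aware of an earlier result of this kind for excitation tests.

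*Contribution:* We consider systems on compact sets, with additive disturbances and an interior equilibrium, in which the parameter acts through an analytic function $s=g(x,u,p)$ that is visible in the output. Under Assumptions 3, 5, and 6 below, we prove the following alternative (Theorem 13).

- If $g$ satisfies a relation $M(x,u,s)\,\theta(p)=0$, where $\theta$ is a nondegenerate reparameterization in homogeneous coordinates, then the test is globally valid for every threshold.
- Otherwise, its radius of validity has exact order $\sqrt\alpha$ for small $\alpha$ and every sufficiently long fixed window.

A linear system in the first and second derivatives of $g$, on an arbitrarily small ball of parameters, decides which case occurs (Theorem 12). For scalar $g$, the main hypothesis is that the directions of $\nabla_pg$ sweep out at least a surface as $(x,u)$ varies. If they only sweep out a curve, the alternative fails (Section 3.3). Under additional detectability conditions, the first case makes the error bound of [1] globally valid for the implementable scheme (Section 4).

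*Notation:* The norm $\|\cdot\|$ is Euclidean, $\|v\|_Q^2=v^\top Qv$, and $\underline\sigma(A)=\min_{\|v\|=1}\|Av\|$. We write $\xi=(x,u)$ and $g_\xi=g(\xi,\cdot)$. Primes denote derivatives, so $g'_\xi(p)$ is a matrix and $g''_\xi(p)$ is a symmetric bilinear map. The exterior product $\wedge$ of vectors vanishes exactly when they are linearly dependent. Analytic means real-analytic, and $\inf\emptyset=\infty$.

## 2 Problem setup and preliminaries

We start from the system
$$x_{t+1}=f(x_t,u_t,w_t,p),\qquad y_t=h(x_t,u_t,w_t,p),\tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, disturbance $w_t$, output $y_t$, and constant parameter $p\in\mathbb R^o$. A trajectory is admissible if it stays in
$$\mathbb Z=\{(x,u,w,p)\in\mathbb X\times\mathbb U\times\mathbb W\times\mathbb P: f(x,u,w,p)\in\mathbb X\}.$$
The four sets are compact, and $f,h$ are $C^2$ near $\mathbb Z$.

An admissible trajectory of length $T\ge1$ is determined by $Z=(e,p)$, where $e$ collects $x_0$, the inputs, and the disturbances. Let $\mathcal Z_T$ be the compact set of all such $Z$. We write $H(Z)=(y_0,\dots,y_{T-1})$ and $J(Z)=\partial H/\partial p$.

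Fix weights $S_{\rm p},P_{\rm p},Q_{\rm p},R_{\rm p}\succ0$ and $\eta_{\rm p}\in[0,1)$. Following [1, Def. 2], two trajectories $Z,\tilde Z\in\mathcal Z_T$ with a common input form an excited pair, written $(Z,\tilde Z)\in\mathbb E_T$, if their differences satisfy
$$\|\Delta p\|^2_{S_{\rm p}}\le\eta_{\rm p}^T\|\Delta x_0\|^2_{P_{\rm p}}+\sum_{j=0}^{T-1}\eta_{\rm p}^{T-1-j}\big(\|\Delta w_j\|^2_{Q_{\rm p}}+\|\Delta y_j\|^2_{R_{\rm p}}\big).\tag{2}$$
The Gramian of [1, Sec. 4] is
$$\mathcal O_T(Z)=\sum_{t=0}^{T-1}\mu^{T-1-t}\,\overline Y_t^\top\overline Y_t,\qquad \overline Y_t=C_tY_t+F_t,\qquad Y_{t+1}=A_tY_t+E_t+L_t\overline Y_t,\tag{3}$$
with $Y_0=0$ and $\mu\in(0,1)$. Here, $A_t,E_t$ and $C_t,F_t$ are the derivatives of $f$ and $h$ with respect to $x$ and $p$ along $Z$. The gain $L_t=L(x_t,u_t,w_t,p)$ may be any bounded function.

**Definition 1 (Radius of validity).** For $\alpha>0$, let $r_T(\alpha)$ be the supremum of all $r\ge0$ for which there exist weights such that
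$$\mathcal O_T(Z)\succeq\alpha I,\quad\|Z-\tilde Z\|\le r\quad\Longrightarrow\quad(Z,\tilde Z)\in\mathbb E_T$$
for all $Z,\tilde Z\in\mathcal Z_T$ with a common input.

Since $\mathcal Z_T$ is bounded, $r_T(\alpha)=\infty$ means that one choice of weights works for all pairs. We then call the test *globally valid*.

We call $q\ne p$ an *alias* of $Z=(e,p)$ if $(e,q)\in\mathcal Z_T$ and $H(e,q)=H(e,p)$. Let $d_T(\sigma)$ be the infimum of $\|p-q\|$ over all $Z\in\mathcal Z_T$ with $\underline\sigma(J(Z))\ge\sigma$ and all their aliases $q$. All lemmas are proved in Appendix A.

**Lemma 2.** For each $T$, there exist $c_1,c_2,c_3>0$ such that, for all $\alpha>0$,
$$c_3\sqrt\alpha\le d_T(c_1\sqrt\alpha)\le r_T(\alpha)\le d_T(c_2\sqrt\alpha).$$

The lower bound is the usual quantitative inverse function estimate and holds for every system (1). To decide whether it is sharp, we specify how the parameter enters.

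**Assumption 3 (Visible parameter channel).** The disturbance is $w=(w^{\rm x},w^{\rm y})$, and
$$f=f_0(\xi,g(\xi,p))+w^{\rm x},\qquad h=h_0(\xi,g(\xi,p))+w^{\rm y}.$$
The maps $f_0,h_0$ are globally defined and $C^2$. The map $g:\Xi\times\mathcal P\to\mathbb R^\ell$ is analytic, where $\Xi\supset\mathbb X\times\mathbb U$ is open and connected and $\mathcal P\supset\mathbb P$ is open and convex. Moreover:

(i) If $g(\xi_t,p)$ is replaced by a free signal $s_t$, there is an integer $\rho\ge0$ such that $y_t$ does not depend on $s_j$ for $j>t-\rho$. For every initial state, input, and disturbance, the map $s_0\mapsto y_\rho$ is injective with injective derivative.

(ii) The interior of $\mathbb X\times\mathbb U\times\mathbb W\times\mathbb P$ contains an equilibrium $(x_*,u_*,w_*,p_*)$ of (1).

Condition (i) covers static regressions, systems with measured state, single-output systems in observability normal form, and the example in [1]. The regressor $\xi$ may contain unmeasured states. The set $\mathbb W$ in (ii) may be arbitrarily small.

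**Lemma 4.** Let Assumption 3 hold and let $T>\rho$. For $Z\in\mathcal Z_T$ with regressors $\xi_t$, put $G=(g_{\xi_0},\dots,g_{\xi_{T-\rho-1}})$. Then every alias $q$ of $Z$ satisfies $G(q)=G(p)$. Moreover, there is $c>0$, independent of $Z$, such that
$$c\,\|G'(p)v\|\le\|J(Z)v\|\le c^{-1}\|G'(p)v\|\qquad\text{for all }v\in\mathbb R^o.$$

The remaining assumptions concern $g$ alone.

**Assumption 5 (Identifiability and regularity).**

(i) If $p\neq q$, then $g(\cdot,p)\not\equiv g(\cdot,q)$.

(ii) Each $g_\xi$ is either constant or a submersion on $\mathcal P$. If $\ell\ge2$, its level sets are connected.

**Assumption 6 (Richness).** It holds that $o\ge3$. For every $p\in\mathcal P$ and every nonempty open set $\Xi_0\subseteq\Xi$, there exist independent vectors $v,\omega\in\mathbb R^o$ and finitely many points $\xi_i\in\Xi_0$ such that
$$\textstyle\bigcap_i\ker g'_{\xi_i}(p)=\operatorname{span}(v,\omega),$$
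and the map $\xi\mapsto g'_\xi(p)[v\ \ \omega]\in\mathbb R^{\ell\times2}$ is a submersion at each $\xi_i$.

Assumption 6 places no condition on the data. It says that the regressor has enough freedom to leave a plane of parameter directions unexcited, and to follow small changes of this plane. It requires $o\ge\ell+2$ and $n+m\ge2\ell$. For scalar channels, it is easy to check.

**Lemma 7.** Let $\ell=1$ and $\gamma=\nabla_pg$. Suppose that, for each $p\in\mathcal P$, the vectors $\gamma(\xi,p)$, $\xi\in\Xi$, span $\mathbb R^o$, and
$$\operatorname{rank}\,[\,\gamma(\xi,p)\ \ \ \partial_\xi\gamma(\xi,p)\,]\ge3\quad\text{for some }\xi\in\Xi.\tag{4}$$
Then Assumption 6 holds.

**Definition 8 (Implicit linearity).** The channel $g$ is *implicitly linear* if there is an analytic map $\theta:\mathcal P\to\mathbb R^{o+1}$ such that the square matrix $[\theta\ \ \theta']$ is invertible everywhere and the following holds. For each nonconstant $g_\xi$, there are matrices $M(\xi,s)\in\mathbb R^{\ell\times(o+1)}$ of rank $\ell$ with
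$$M(\xi,g(\xi,p))\,\theta(p)=0\qquad\text{for all }p\in\mathcal P.\tag{5}$$

If $\theta=(1,\vartheta)$, then (5) is a linear regression for the $o$ new parameters $\vartheta(p)$, with coefficients that may depend on $s=g(\xi,p)$. The invertibility condition excludes overparameterization. Examples are linear regressions, their compositions with a known invertible function, and ratios of affine functions of $p$.

## 3 Validity of the excitation test

### 3.1 Rigidity of the parameter channel

Fix $p$. We call $\xi$ a *regular zero for* $v$ if $g'_\xi(p)v=0$ and the map $\xi\mapsto g'_\xi(p)v$ is a submersion at $\xi$.

**Definition 9 (Fold).** Let $G=(g_{\xi_1},\dots,g_{\xi_o})$, where points may be repeated. The tuple $(\xi_1,\dots,\xi_o,p)$ is a *fold* if $\ker G'(p)=\mathbb Rv$ for some $v\neq0$, each $\xi_i$ is a regular zero for $v$, and
$$G''(p)(v,v)\notin\operatorname{im}G'(p).$$

The next lemma shows that a fold produces indistinguishable parameters whose distance is at most proportional to the smallest sensitivity. The lemma after it turns Assumption 6 into analytic families of regressors.

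**Lemma 10.** At a fold, there exist $c>0$ and curves $\xi_i(\tau)\to\xi_i$ as $\tau\to0$ such that $G_\tau=(g_{\xi_1(\tau)},\dots,g_{\xi_o(\tau)})$ satisfies, for all small $\tau>0$,
$$G_\tau(p+\tau v)=G_\tau(p),\qquad\underline\sigma(G_\tau'(p))\ge c\tau.$$

**Lemma 11.** Let Assumption 6 hold. Fix $p$ and $\Xi_0$, and let $v_0,\omega_0$ be the vectors that it provides.

(i) There are analytic maps $\xi_i(v,\omega)\in\Xi_0$, defined near $(v_0,\omega_0)$, with $\bigcap_i\ker g'_{\xi_i(v,\omega)}(p)=\operatorname{span}(v,\omega)$. Each $\xi_i(v,\omega)$ is a regular zero for every nonzero vector in this plane.

(ii) There are analytic maps $\zeta_1(v),\dots,\zeta_{o-1}(v)\in\Xi_0$, defined near $v_0$, with $\bigcap_j\ker g'_{\zeta_j(v)}(p)=\mathbb Rv$. Each $\zeta_j(v)$ is a regular zero for $v$.

**Theorem 12.** Let $g$ be as in Assumption 3 and satisfy Assumptions 5 and 6. The following statements are equivalent.

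(a) The channel $g$ is implicitly linear.

(b) For every finite tuple $G=(g_{\xi_1},\dots,g_{\xi_k})$ and all $p,q\in\mathcal P$: if $G'(p)$ is injective and $G(q)=G(p)$, then $q=p$.

(c) There are nonempty open sets $\Xi_0\subseteq\Xi$ and $\mathcal P_0\subseteq\mathcal P$ such that $\Xi_0^o\times\mathcal P_0$ contains no fold.

(d) For each $p$ in some nonempty open set, there is a symmetric bilinear map $\Gamma:\mathbb R^o\times\mathbb R^o\to\mathbb R^o$ with
$$g''_\xi(p)(v,v)=g'_\xi(p)\,\Gamma(v,v)\qquad\text{for all }\xi\in\Xi,\ v\in\ker g'_\xi(p).\tag{6}$$

The implication (a)$\Rightarrow$(b) does not require Assumption 6.

**Proof.** Lemma 10 gives (b)$\Rightarrow$(c). We prove (a)$\Rightarrow$(b) in Part 1, (c)$\Rightarrow$(d) in Part 2, and (d)$\Rightarrow$(a) in Parts 3–5. We repeatedly use the following fact.

(F) If a polynomial map $\Psi:\mathbb R^k\to\mathbb R^k$, $k\ge2$, satisfies $\Psi(z)\wedge z=0$ on a nonempty open set, then $\Psi(z)=\psi(z)z$ for a scalar polynomial $\psi$.

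Indeed, $z_i\Psi^j=z_j\Psi^i$ holds identically for all components, so $z_i$ divides $\Psi^i$ and the quotients agree.

**Part 1: (a) implies (b).** For nonconstant $g_\xi$, define
$$\Lambda_\xi=[\,0\ \ g'_\xi\,][\,\theta\ \ \theta'\,]^{-1},\qquad\mathcal N_\xi=\ker\Lambda_\xi=\mathbb R\theta+\theta'\ker g'_\xi.\tag{7}$$
Equation (5) and its derivative along a level set give $\mathcal N_\xi(p)\subseteq\ker M(\xi,g_\xi(p))$. Both spaces have dimension $o+1-\ell$, so they coincide. Hence
$$g_\xi(p_1)=g_\xi(p_2)\quad\Longrightarrow\quad\Lambda_\xi(p_1)\theta(p_2)=0.\tag{8}$$

Let $G,p,q$ satisfy the hypotheses of (b), and discard the constant $g_{\xi_i}$. Write $\theta(q)=\kappa\theta(p)+\theta'(p)v$. By (8), $G'(p)v=0$. Thus $v=0$ and $\theta(q)=\kappa\theta(p)$ with $\kappa\ne0$.

Put $V=g'_{\xi_1}(p)^\top$, so that $g'_{\xi_1}(p)V$ is invertible. For $\xi$ near $\xi_1$, the implicit function theorem gives a continuous $\tau=\tau(\xi)\in\mathbb R^\ell$ with $\tau(\xi_1)=0$ and $g_\xi(p+V\tau)=g_\xi(q)$. Using (8) and expanding $\theta(p)$ about $p+V\tau$, we obtain
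$$0=\Lambda_\xi(p+V\tau)\,\theta(p)=-g'_\xi(p+V\tau)V\tau+O(\|\tau\|^2).$$
This forces $\tau(\xi)=0$ near $\xi_1$. Therefore, $g(\cdot,p)=g(\cdot,q)$ on an open set, and by analyticity on $\Xi$. Assumption 5(i) gives $q=p$.

**Part 2: (c) implies (d).** Fix $p\in\mathcal P_0$, omit it from the notation, and apply Lemma 11. Choose linear coordinates in which $v_0$ and $\omega_0$ are the first two unit vectors.

Let $v$ be near $v_0$, and let $\xi\in\Xi_0$ be a regular zero for $v$, for instance $\xi=\zeta_1(v)$. The tuple $(\zeta_1(v),\dots,\zeta_{o-1}(v),\xi,p)$ is not a fold. Hence, there is $b\in\mathbb R^o$ with
$$g''_{\zeta_j(v)}(v,v)=g'_{\zeta_j(v)}\,b\quad\text{for all }j,\qquad g''_\xi(v,v)=g'_\xi\,b.$$
The first group of equations determines $b$ modulo $v$. If we require the first component of $b$ to vanish, it is a solvable linear system with an injective matrix and analytic data. It thus defines an analytic function $b(v)$, independent of $\xi$, and
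$$g''_\xi(v,v)=g'_\xi\,b(v)\qquad\text{for every regular zero }\xi\in\Xi_0\text{ for }v.\tag{9}$$

We show that $b(v)$ is quadratic modulo $v$. Write $v=(1,z)$, $b(v)=(0,\Psi(z))$, and $\omega=(0,\delta)$ with $z,\delta\in\mathbb R^{o-1}$ and $(v,\omega)$ near $(v_0,\omega_0)$. Each $\xi_i=\xi_i(v,\omega)$ is a regular zero for $v+t\omega$. By (9), $g'_{\xi_i}b(v+t\omega)$ is a polynomial of degree at most two for small $t$. Differentiating three times and using Lemma 11(i) gives
$$\big(0,\Psi'''(z)(\delta,\delta,\delta)\big)\in\operatorname{span}(v,\omega).$$
Since the first component vanishes, this vector is a multiple of $\omega$. Thus
$$\Psi'''(z)(\delta,\delta,\delta)\wedge\delta=0.\tag{10}$$

Identity (10) is polynomial in $\delta$, so it holds for all $\delta$. Comparing degrees in $z$, it also holds for each homogeneous Taylor term $\Psi_j$ of $\Psi$. For $j\ge3$, the choice $\delta=z$ gives $\Psi_j(z)\wedge z=0$. By (F), $\Psi_j(z)=\psi_j(z)z$ with $\psi_j$ homogeneous of degree $j-1$. Substituting this into (10) yields
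$$\psi_j'''(z)(\delta,\delta,\delta)\;z\wedge\delta=0.$$
As $o-1\ge2$, it follows that $\psi_j'''=0$, and hence $\psi_j=0$ for $j\ge4$. Consequently,
$$b(v)-\psi_3(z)v=\big(-\psi_3(z),\ \Psi_0+\Psi_1(z)+\Psi_2(z)\big).$$
The right-hand side has degree at most two in $z$, so it equals $\Gamma(v,v)$ for a symmetric bilinear map $\Gamma$. Since $g'_\xi v=0$, we may replace $b(v)$ by $\Gamma(v,v)$ in (9). By homogeneity, this holds for all $v$ near $v_0$.

Because $o\geq3$, at least one of the points $\xi_i(v_0,\omega_0)$ has nonconstant $g_{\xi_i}$. For $\xi$ near this point, $\ker g'_\xi$ varies continuously. It contains vectors near $v_0$, and $\xi$ is a regular zero for each of them. Thus the quadratic identity in (6) holds on a nonempty relatively open subset of $\ker g'_\xi$, and hence on the whole kernel.

To pass to all $\xi$, put
$$\Pi_\xi=\det(g'_\xi g_\xi'^{\top})\,I-g_\xi'^{\top}\operatorname{adj}(g'_\xi g_\xi'^{\top})\,g'_\xi.$$
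This is a nonzero multiple of the orthogonal projector onto $\ker g'_\xi$ if $g_\xi$ is a submersion. If $g_\xi$ is constant, both sides of (6) vanish. Hence (6) is equivalent to
$$(g''_\xi-g'_\xi\Gamma)(\Pi_\xi v,\Pi_\xi v)=0\qquad\text{for all }\xi\in\Xi,\ v\in\mathbb R^o.\tag{11}$$
This identity is analytic in $\xi$ and holds on an open set, so it holds on $\Xi$.

**Part 3: Extension of $\Gamma$ to $\mathcal P$.** Assume (d). For a linear form $\beta$, adding $\beta(v)\omega+\beta(\omega)v$ to $\Gamma(v,\omega)$ preserves (6) and changes $\operatorname{tr}\Gamma(v,\cdot)$ by $(o+1)\beta(v)$. We may therefore require
$$\operatorname{tr}\Gamma(v,\cdot)=0\qquad\text{for all }v.\tag{12}$$

At every $p\in\mathcal P$, equations (11) and (12) have at most one solution. Indeed, by Lemma 11(ii), the difference $\Gamma_0$ of two solutions satisfies $\Gamma_0(v,v)\in\mathbb Rv$ on an open set. By (F), $\Gamma_0(v,v)=2\beta(v)v$, and (12) gives $\beta=0$.

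Equations (11) and (12) form a linear system for the entries of $\Gamma$, with coefficients analytic in $p$. Let $\mathcal S$ be the interior of the set on which it is solvable. By (d), $\mathcal S$ is nonempty. Let $p_1\in\mathcal P$ lie in the closure of $\mathcal S$. The preceding argument shows that the homogeneous system has only the zero solution at $p_1$. Hence, some finite square subsystem is invertible on a ball around $p_1$, and its solution is analytic there. Every other equation holds on the part of the ball inside $\mathcal S$, and therefore on the entire ball. Thus $p_1\in\mathcal S$. By connectedness, $\mathcal S=\mathcal P$, and $\Gamma$ is analytic on $\mathcal P$.

**Part 4: Construction of $\theta$.** Consider the torsion-free connection $\nabla_{X_1}X_2=X_2'X_1+\Gamma(X_1,X_2)$ on $\mathcal P$, with curvature
$$R(X_1,X_2)=[\nabla_{X_1},\nabla_{X_2}]-\nabla_{[X_1,X_2]}.$$
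Let $X_1,X_2$ be vector fields with values in $\ker g'_\xi$. Differentiating $g'_\xi X_2=0$ and polarizing (6) gives
$$g'_\xi\nabla_{X_1}X_2=-g''_\xi(X_1,X_2)+g'_\xi\Gamma(X_1,X_2)=0.\tag{13}$$
Hence $R$ maps three vectors of $\ker g'_\xi$ into $\ker g'_\xi$. At each $p$, Lemma 11(i) now shows that
$$R(\omega,v)v\wedge v\wedge\omega=0\tag{14}$$
for an open set of pairs $(v,\omega)$, and therefore for all pairs.

The next computation is the classical one for Weyl's tensor. With $\Gamma_v=\Gamma(v,\cdot)$, we have $R(v,\omega)=\partial_v\Gamma_\omega-\partial_\omega\Gamma_v+[\Gamma_v,\Gamma_\omega]$, which has trace zero by (12). The first Bianchi identity then implies that
$$K(v,\omega)=\tfrac1{o-1}\operatorname{tr}\big(\nu\mapsto R(\nu,v)\omega\big)$$
is symmetric. The tensor
$$W(v,\omega)\nu=R(v,\omega)\nu-K(\omega,\nu)v+K(v,\nu)\omega$$
is trace-free in each argument. It satisfies (14) and the first Bianchi identity.

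Fix $v\ne0$. The map $\omega\mapsto W(\omega,v)v$ annihilates $v$. By (14), the induced map on $\mathbb R^o/\mathbb Rv$ sends each vector to a multiple of itself, so it is scalar. Its trace vanishes, so it is zero. By (F), $W(\omega,v)v=\beta_\omega(v)v$ with $\beta_\omega$ linear. Polarization gives
$$W(\omega,v)\nu+W(\omega,\nu)v=\beta_\omega(v)\nu+\beta_\omega(\nu)v.$$
Taking the trace in $\nu$ yields $(o+1)\beta_\omega(v)=0$. Thus $W$ is alternating in all three arguments, and the first Bianchi identity gives $W=0$, that is,
$$R(v,\omega)\nu=K(\omega,\nu)v-K(v,\nu)\omega.\tag{15}$$

Insert (15) into the second Bianchi identity for three independent vectors, two of which are $v$ and $\omega$. This is possible since $o\ge3$. The coefficient of the third vector gives
$$(\nabla_vK)(\omega,\nu)=(\nabla_\omega K)(v,\nu).\tag{16}$$

Now consider the linear system $d\varphi=\pi$, $\nabla\pi=-\varphi K$ for a function $\varphi$ and a one-form $\pi$. Its integrability conditions are the symmetry of $K$ and
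$$\pi(R(v,\omega)\nu)=K(\omega,\nu)\pi(v)-K(v,\nu)\pi(\omega)+\varphi\big[(\nabla_vK)(\omega,\nu)-(\nabla_\omega K)(v,\nu)\big].$$
They hold by (15) and (16). Since $\mathcal P$ is convex, the Frobenius theorem provides a global analytic fundamental system of $o+1$ solutions. Collecting them in $\theta$, we obtain that $[\theta\ \ \theta']$ is invertible on $\mathcal P$ and
$$\theta''(v,\omega)=\theta'\,\Gamma(v,\omega)-K(v,\omega)\,\theta.\tag{17}$$

**Part 5: Construction of $M$.** Fix a nonconstant $g_\xi$, and define $\mathcal N_\xi$ by (7). For vector fields $X_1,X_2$ in $\ker g'_\xi$, equations (13) and (17) give
$$\partial_{X_1}\theta=\theta'X_1\in\mathcal N_\xi,\qquad\partial_{X_1}(\theta'X_2)=\theta'\nabla_{X_1}X_2-K(X_1,X_2)\theta\in\mathcal N_\xi.$$
Hence $\mathcal N_\xi$ is constant on each connected component of a level set of $g_\xi$. We claim that it is constant on the entire level set. For $\ell\ge2$, this follows from Assumption 5(ii).

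For $\ell=1$, let $\mathsf P(p)$ be the orthogonal projector onto $\mathcal N_\xi(p)$, which is analytic in $p$. Each point has a neighborhood $U$ on which $\mathsf P=a_U\circ g_\xi$, where $a_U$ is analytic on the open interval $g_\xi(U)$. Join two given points by a chain $U_1,\dots,U_k$ of such neighborhoods with $U_j\cap U_{j+1}\neq\emptyset$.

Suppose that $a_{U_1},\dots,a_{U_j}$ are restrictions of one analytic function on the interval $I_j=\bigcup_{i\le j}g_\xi(U_i)$. This function agrees with $a_{U_{j+1}}$ on the nonempty open set $g_\xi(U_j\cap U_{j+1})$, and hence on the interval $I_j\cap g_\xi(U_{j+1})$. By induction, one function serves the whole chain, which proves the claim.

Finally, choose $M(\xi,s)$ of rank $\ell$ whose kernel is the common value of $\mathcal N_\xi$ on $g_\xi^{-1}(s)$. Since $\theta(p)\in\mathcal N_\xi(p)$, equation (5) holds. ∎

### 3.2 The radius of validity

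We now return to the system (1) and state the main result.

**Theorem 13.** Let Assumptions 3, 5, and 6 hold.

(I) If $g$ is implicitly linear, then $r_T(\alpha)=\infty$ for all $T\ge1$ and $\alpha>0$. This part does not require Assumption 6.

(II) If $g$ is not implicitly linear, then for each $T\ge o+\rho$ there exist $\underline c,\overline c,\alpha_0>0$ such that
$$\underline c\sqrt\alpha\le r_T(\alpha)\le\overline c\sqrt\alpha\qquad\text{for all }\alpha\in(0,\alpha_0].$$
Moreover, every neighborhood of the equilibrium contains a trajectory $Z$ that satisfies $\mathcal O_T(Z)\succ0$ and has an alias.

We note three consequences before giving the proof.

1. There is no intermediate behavior. If $r_T(\alpha)/\sqrt\alpha$ is unbounded as $\alpha\to0$ for a single $T\ge o+\rho$, then the test is globally valid for all windows and thresholds.
2. Which case occurs depends only on $g$. It is not affected by the gain $L$, the discount $\mu$, or shrinking the constraint sets around the equilibrium.
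3. In case (II), a threshold of order $r^2$ is necessary and sufficient to certify all pairs within a small distance $r$. This is a worst-case statement about the certificate. It does not assert that an estimator using the test diverges.

**Proof of Theorem 13.** (I) If $T\le\rho$, then $J=0$. If $T>\rho$ and $J(Z)$ is injective, Lemma 4 and Theorem 12(b) show that $Z$ has no alias. In both cases $d_T(\sigma)=\infty$ for all $\sigma>0$, and Lemma 2 applies.

(II) The lower bound is contained in Lemma 2. Choose open neighborhoods $\Xi_0\subset\mathbb X\times\mathbb U$ of $(x_*,u_*)$ and $\mathcal P_0\subset\mathbb P$ of $p_*$ so small that
$$\big(x^+-f_0(\xi,g(\xi,p)),\ w_*^{\rm y}\big)\in\mathbb W\qquad\text{for all }\xi,(x^+,u^+)\in\Xi_0,\ p\in\mathcal P_0.\tag{18}$$
By Theorem 12, $\Xi_0^o\times\mathcal P_0$ contains a fold. Apply Lemma 10 with $\tau$ so small that $\xi_i(\tau)\in\Xi_0$ and $p+\tau v\in\mathcal P_0$.

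Prescribe the regressor sequence $\xi_1(\tau),\dots,\xi_o(\tau),\xi_o(\tau),\dots$. The disturbances in (18) turn it into an admissible trajectory $Z_\tau$ with parameter $p$. Replacing $p$ by $p+\tau v$ changes none of the values of $g$, so it changes neither states nor outputs. Thus $p+\tau v$ is an alias of $Z_\tau$.

Since $T-\rho\ge o$, Lemmas 4 and 10 give $\underline\sigma(J(Z_\tau))\ge c\tau$ for some $c>0$. Therefore, $d_T(c\tau)\le\tau\|v\|$ for all small $\tau$, and Lemma 2 yields the upper bound. By (20) in Appendix A, $\mathcal O_T(Z_\tau)\succ0$. The last assertion follows because $\Xi_0$ and $\mathcal P_0$ can be taken arbitrarily small. ∎

### 3.3 Special case: a scalar regressor

If $g$ depends on only one scalar regressor, the rank in (4) is at most two. There is then room for nonlinear families with a unique interpolation property, cf. [16], and rigidity is lost.

**Proposition 14.** For $o\ge2$, $u>0$, and $p_o>0$, let
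$$g(u,p)=p_1+p_2u+\dots+p_{o-1}u^{o-2}+\exp(p_ou).$$
This channel satisfies Assumption 5 and the spanning condition of Lemma 7, and the rank in (4) equals two. It is not implicitly linear. Nevertheless, $r_T\equiv\infty$ for all $T$ and every system satisfying Assumption 3 with this channel.

**Proof.** The first assertions follow from $\gamma=(1,u,\dots,u^{o-2},\phi)$, where $\phi=u\exp(p_ou)$, and the independence of polynomials and exponentials.

Suppose that $G'(p)$ is injective and $G(q)=G(p)$. Then $g(\cdot,p)-g(\cdot,q)$ has at least $o$ distinct positive zeros. By Rolle's theorem, $p_o^{o-1}\exp(p_ou)=q_o^{o-1}\exp(q_ou)$ for some $u>0$, so $p_o=q_o$. The difference is now a polynomial of degree at most $o-2$ with $o$ zeros, so $p=q$. Lemmas 2 and 4 give $r_T\equiv\infty$.

Suppose that $g$ were implicitly linear. Fix $p$, and define $\Gamma$ and $K$ by the decomposition (17). Let $q(t)$ be a curve in a level set of $g_u$ with $q(0)=p$ and $\dot q(0)=v$. By (8), both $\Lambda_u(p)\theta(q(t))$ and $g_u(q(t))$ are constant. Differentiating twice gives
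$$g'_u\big(\Gamma(v,v)+\ddot q(0)\big)=0,\qquad g''_u(v,v)+g'_u\,\ddot q(0)=0,$$
so (6) holds. For $v=(0,\dots,0,-\phi,u^{o-2})\in\ker g'_u$, its left-hand side is $u^{2o-3}\phi$. Its right-hand side is a polynomial in $u$ and $\phi$ in which the coefficient of $\phi$ has degree at most $2o-4$. This is impossible, since $u$ and $\phi$ are algebraically independent. ∎

**Remark 15.** Assumption 5(ii) cannot be dropped from Theorem 12 either. Take $g=(u^\top p)^2$ with $u\in\mathbb R^3$ and $\mathcal P=\{p\in\mathbb R^3:p_1>0\}$. On sets where $u^\top p>0$, it is an invertible function of a linear regression, so (c) holds. However, the three unit vectors with $p=(1,1,1)$ and $q=(1,1,-1)$ violate (b).

## 4 Application to moving horizon estimation

In [1], the horizon is selected after the weights in (2). To use Theorem 13(I) there, the weights must not depend on the window length. This holds under two further conditions.

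The first is the gain condition from [1, Ass. 12]: for some $P\succ0$ and $\eta\in(0,1)$, the matrices $\Phi_t=A_t+L_tC_t$ always satisfy $\Phi_t^\top P\Phi_t\preceq\eta P$.

The second is detectability of the state without knowledge of the parameter. For some $c_0>0$ and $\lambda\in(0,1)$, all admissible pairs of any length $T$ with a common input satisfy
$$\|\Delta x_t\|^2\le c_0\lambda^t\|\Delta x_0\|^2+c_0\sum_{j=0}^{t+\rho-1}\lambda^{t-j}\big(\|\Delta w_j\|^2+\|\Delta y_j\|^2\big),\qquad0\le t\le T-\rho.\tag{19}$$

**Corollary 16.** Let Assumptions 3 and 5 and these two conditions hold, and let $g$ be implicitly linear. For each $\alpha>0$, there exist $T_0$ and one choice of weights such that, for all $T\ge T_0$ and all $Z,\tilde Z\in\mathcal Z_T$ with a common input,
$$\mathcal O_T(Z)\succeq\alpha I\quad\Longrightarrow\quad(Z,\tilde Z)\in\mathbb E_T.$$

**Proof.** By (3), $Y_{t+1}=\Phi_tY_t+E_t+L_tF_t$, so $Y_t$ is uniformly bounded. Let $Z^\circ$ consist of the last $T_0$ steps of $Z$. Restarting the recursion at time $T-T_0$ changes $Y_{T-T_0+j}$ by $O(\eta^{j/2})$. Hence
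$$\|\mathcal O_T(Z)-\mathcal O_{T_0}(Z^\circ)\|\le c\Big(\mu^{T_0}+\sum_{j=0}^{T_0-1}\mu^{T_0-1-j}\eta^{j/2}\Big),$$
with $c$ independent of $Z$, $T$, and $T_0$. Choose $T_0>\rho$ such that the right-hand side is at most $\alpha/2$.

If $Z$ passes the test, then $\mathcal O_{T_0}(Z^\circ)\succeq(\alpha/2)I$. Theorem 13(I) gives a constant $\kappa>0$, independent of $T$, with
$$\|\Delta p\|^2\le\kappa\Big(\|\Delta x_{T-T_0}\|^2+\sum_{j=T-T_0}^{T-1}\big(\|\Delta w_j\|^2+\|\Delta y_j\|^2\big)\Big).$$
Inserting (19) at $t=T-T_0$ yields (2) with $\eta_{\rm p}=\lambda$, identity matrices $P_{\rm p},Q_{\rm p},R_{\rm p}$, and $S_{\rm p}=\lambda^{T_0}\kappa^{-1}(1+c_0)^{-1}I$. ∎

Suppose in addition that the system has the Lyapunov function required in [1, Ass. 1]. Design the MHE scheme of [1] for these weights with a horizon $N\ge T_0$, and renew the prior exactly when the Gramian of a full optimal window passes the test. The proof of [1, Thm. 6] uses membership in $\mathbb E_N$ only at renewal times, since the proof of [1, Lem. 4] does not use non-membership. Its error bound therefore holds for all admissible initial errors and disturbances, with accepted windows counted in place of excited ones.

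## 5 Example

We consider the discretized Chua circuit from [1, Sec. 5] with a general nonlinearity,
$$\begin{aligned}x_1^+&=x_1+t_\Delta\,g(x,p)+w_1,\\x_2^+&=x_2+t_\Delta(x_1-x_2+x_3)+w_2,\\x_3^+&=x_3-t_\Delta b_2x_2+w_3,\\y&=x_1+w_4,\end{aligned}$$
where $t_\Delta=0.01$ and $b_2=19.1$. We take $\Xi=\mathbb R^3$, compact neighborhoods $\mathbb X,\mathbb W$ of the origin, and a compact set $\mathbb P$ with nonempty interior. In each case below, Assumption 3 holds with $\rho=1$ and the equilibrium $x_*=0$.

*Cubic characteristic.* Let $g=b_1(x_2-a_1x_1-a_2x_1^2-a_3x_1^3)$, where all four coefficients are unknown and $b_1>0$. The model is not affine in these parameters, and its regressor contains the unmeasured state $x_2$. It satisfies Assumption 5 and is implicitly linear with $\theta=(1,b_1,b_1a_1,b_1a_2,b_1a_3)$. The test is thus globally valid for every threshold.

Corollary 16 also applies. The matrix of the $(x_2,x_3)$-subsystem has eigenvalues of squared modulus $0.99191$, and $\Delta x_1=\Delta y-\Delta w_4$, which gives (19). If $L_t$ cancels the first column of $A_t$, the gain condition holds with $P=\operatorname{diag}(\epsilon,P_2)$, where $P_2$ is a Lyapunov matrix of this subsystem and $\epsilon>0$ is small.

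*Saturating characteristic.* Let $g=p_1x_2-p_2x_1+\tanh(p_3x_1)$ with $p_3>0$, and put $S=\operatorname{sech}^2(p_3x_1)$. Then $\gamma=(x_2,-x_1,x_1S)$ vanishes only if $x_1=x_2=0$, where $g$ is constant. The parameters are identifiable, and
$$\big|\det[\,\gamma\ \ \partial_{x_1}\gamma\ \ \partial_{x_2}\gamma\,]\big|=x_1^2\,|\partial_{x_1}S|\neq0\qquad\text{for }x_1\ne0.$$
Hence Assumptions 5 and 6 hold.

Every point with $x_2=-x_1S$ is a regular zero for $v=(1,0,1)$. For three such points, $\operatorname{im}G'(p)$ is spanned by the samples of $x_1$ and $x_1S$, whereas $G''(p)(v,v)$ consists of the samples of $-2x_1^2S\tanh(p_3x_1)$. These three functions have different asymptotic orders as $x_1\to\infty$, so they are linearly independent. Three suitable points therefore form a fold. By Theorems 12 and 13, $r_T(\alpha)$ has exact order $\sqrt\alpha$ for every $T\ge4$.

*Saturating characteristic with known $p_1$.* Now $o=2$, and Assumption 6 fails. An injective $G'(p)$ requires two distinct nonzero values of $|x_1|$. At each of them, $G(q)=G(p)$ means that
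$$p_2-q_2=\int_{q_3}^{p_3}\operatorname{sech}^2(\sigma x_1)\,d\sigma.$$
If $p_3\ne q_3$, the right-hand side is strictly monotone in $|x_1|$. Hence $p=q$, and the test is globally valid by Lemmas 2 and 4. Declaring the linear gain $p_1$ unknown thus reduces the radius of validity from infinity to order $\sqrt\alpha$.

## 6 Conclusion

For systems with a visible analytic parameter channel that is identifiable, regular, and rich, the Gramian test is globally valid for all windows and thresholds exactly when the channel is implicitly linear. In all other cases in this class, its radius of validity has order $\sqrt\alpha$. The linear system (6) decides between the two cases, and integrating (17) produces the linearizing parameters.

The characterization does not cover channels that cannot be reconstructed from the output, for which only the general bounds of Lemma 2 are proved here. It also remains open to classify the globally valid scalar models in which the rank in (4) equals two.

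## A Proofs of Lemmas 2, 4, 7, 10, and 11

**Proof of Lemma 2.** Put $D_t=Y_t-\partial x_t/\partial p$. By (3),
$$D_0=0,\qquad D_{t+1}=A_tD_t+L_t\overline Y_t,\qquad\partial y_t/\partial p=\overline Y_t-C_tD_t.$$
Thus $J$ is the product of a bounded block lower triangular matrix with identity diagonal and the stacked matrices $\overline Y_t$. For fixed $T$, the inverse of the triangular factor is also bounded. Hence there are $c_1,c_2>0$ with
$$c_1^2\,\mathcal O_T\preceq J^\top J\preceq c_2^2\,\mathcal O_T\qquad\text{on }\mathcal Z_T.\tag{20}$$

If $\underline\sigma(J(Z))\ge c_2\sqrt\alpha$, then $Z$ passes the test. An alias of $Z$ violates (2) for all weights, because the right-hand side vanishes. This proves $r_T(\alpha)\le d_T(c_2\sqrt\alpha)$.

Next, let $\sigma=c_1\sqrt\alpha$ and $r<d_T(\sigma)$. Consider the compact set of pairs with a common input, $\underline\sigma(J(Z))\ge\sigma$, and $\|Z-\tilde Z\|\le r$. We claim that, for some $\kappa$, all these pairs satisfy
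$$\|\Delta p\|\le\kappa(\|\Delta e\|+\|\Delta H\|).$$
Otherwise, there is a convergent sequence of pairs with $\Delta p\neq0$ and $(\|\Delta e\|+\|\Delta H\|)/\|\Delta p\|\to0$. Its limit has $\Delta e=0$ and $\Delta H=0$, and hence $\Delta p=0$ because $r<d_T(\sigma)$. Taylor expansion along the sequence now gives $\|J(Z)\Delta p\|/\|\Delta p\|\to0$, a contradiction.

The claim implies (2) with $\eta_{\rm p}=1/2$, identity matrices on the right, and sufficiently small $S_{\rm p}$. Every $Z$ that passes the test has $\underline\sigma(J(Z))\ge\sigma$ by (20). Thus $r_T(\alpha)\ge d_T(c_1\sqrt\alpha)$.

Finally, there is $c>0$ such that
$$\|H(e,q)-H(e,p)-J(e,p)(q-p)\|\le c\|q-p\|^2$$
for all $(e,p),(e,q)\in\mathcal Z_T$. This follows from Taylor's theorem for nearby points and from compactness for the others. For an alias, it gives $\|q-p\|\ge\underline\sigma(J)/c$. Hence $d_T(\sigma)\ge\sigma/c$. ∎

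**Proof of Lemma 4.** Let $q$ be an alias, and suppose that the two state sequences agree at some time $t<T-\rho$, as they do for $t=0$. Since the outputs $y_{t+\rho}$ agree, Assumption 3(i) gives $g(\xi_t,q)=g(\xi_t,p)$. The states then agree at time $t+1$, and induction yields $G(q)=G(p)$.

Let dots denote derivatives with respect to $p$ in the direction $v$. Then
$$\dot s_t=g'_{\xi_t}(p)v+\partial_xg(\xi_t,p)\,\dot x_t,$$
where $\dot x_t$ is linear in $\dot s_0,\dots,\dot s_{t-1}$. Hence $\dot s=(\dot s_t)_{t<T-\rho}$ and $G'(p)v$ are related by a block triangular matrix with identity diagonal. By Assumption 3(i), the first $\rho$ blocks of $J(Z)v$ vanish. The others are obtained from $\dot s$ by a block triangular matrix with injective diagonal blocks. Both matrices are injective and continuous on the compact set $\mathcal Z_T$, which gives the bounds. ∎

**Proof of Lemma 7.** Condition (4) implies $o\ge3$. Fix $p$, and consider the following conditions on $(\xi_1,\dots,\xi_{o-2})\in\Xi^{o-2}$. First, the vectors $\gamma(\xi_1),\dots,\gamma(\xi_{o-2})$ are independent. Second, for each $i$,
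$$\operatorname{rank}\,[\,\gamma(\xi_1)\ \cdots\ \gamma(\xi_{o-2})\ \ \partial_\xi\gamma(\xi_i)\,]=o.\tag{21}$$
Each single condition holds for some tuple. For (21), choose $\xi_i$ according to (4), and use the spanning condition to complete the rank with the other $o-3$ points. By analyticity, each condition holds on an open dense set, so all of them hold for some tuple in $\Xi_0^{o-2}$.

Let $v,\omega$ span the orthogonal complement of the vectors $\gamma(\xi_j)$. Multiplying the matrix in (21) by $[v\ \ \omega]^\top$ shows that $[v\ \ \omega]^\top\partial_\xi\gamma(\xi_i)$ has rank two, as required. ∎

**Proof of Lemma 10.** The smooth function
$$(\xi,\tau)\mapsto\int_0^1g'_\xi(p+s\tau v)v\,ds$$
vanishes at $(\xi_i,0)$ and is a submersion in $\xi$ there. The implicit function theorem gives smooth curves $\xi_i(\tau)$ on which it vanishes. Hence $G_\tau(p+\tau v)=G_\tau(p)$, and Taylor expansion yields
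$$G_\tau'(p)v=-\tfrac\tau2\,G''(p)(v,v)+O(\tau^2).$$
Let the columns of $V$ complete $v$ to a basis. As $\tau\to0$,
$$G_\tau'(p)\,[\,v/\tau\ \ \ V\,]\longrightarrow\big[-\tfrac12G''(p)(v,v)\ \ \ G'(p)V\big].$$
The limit is injective by Definition 9. Since $\|[\,v/\tau\ \ V\,]\|=O(1/\tau)$, the bound on $\underline\sigma(G_\tau'(p))$ follows. ∎

**Proof of Lemma 11.** The analytic implicit function theorem gives solutions $\xi_i(v,\omega)\in\Xi_0$ of $g'_\xi(p)[v\ \ \omega]=0$ near the points from Assumption 6. The submersion property persists and passes to every nonzero combination of $v$ and $\omega$. The common kernel contains $\operatorname{span}(v,\omega)$, and its dimension cannot increase under small perturbations. This proves (i).

Since $o\ge3$, we can choose $\omega_1$ near $\omega_0$ and outside $\operatorname{span}(v_0,\omega_0)$. For $v$ near $v_0$, the points $\xi_i(v,\omega_0)$ and $\xi_i(v,\omega_1)$ together have common kernel $\mathbb Rv$. At $v=v_0$, at most $o-1$ of them already have this common kernel, and the same points suffice for nearby $v$. Repeating points if necessary gives $\zeta_1,\dots,\zeta_{o-1}$ and proves (ii). ∎
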